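\documentclass{article}
\usepackage{mathtools,amsthm,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\inte}{\operatorname{int}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Open Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Families of abstract linear functions with an exact sum rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In classical convex analysis, the subdifferential sum rule for polyhedral functions needs no qualification condition. We ask which families $L$ of abstract linear functions share this property. For closed connected semialgebraic families on a compact connected set we give a complete answer. The rule holds for every number of summands exactly when, after a change of variables, $L$ is a convex set of linear functions on a convex body and meets an explicit boundary condition. If $L$ is bounded, it must be a product of simplices. No fixed number of summands is enough for this conclusion. For finite-dimensional vector spaces of functions on an arbitrary set, we show that the rule is equivalent to a unique triangulation property, and that on a connected set this property forces convexity.
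\end{abstract}

\textbf{Keywords:} abstract convexity, abstract subdifferential, sum rule, semialgebraic functions

\textbf{MSC2020:} 52A01, 49J52, 49N15, 90C26, 03C64

\section{Introduction}

Abstract convexity replaces the linear functions of convex analysis by a prescribed family $L$, and studies suprema of their vertical shifts~\cite{PR,Rubinov,Singer}. Conjugates and subdifferentials make sense for every $L$, but their calculus depends on the family. This paper is about the rule for the subdifferential of a sum.

Jeyakumar, Rubinov and Wu~\cite{JRW} obtained a sum rule for additive families, under the condition that the support set of the sum is the sum of the support sets. D\'iaz Mill\'an, Sukhorukova and Ugon~\cite[Theorem 2]{DSU} dispensed with additivity by taking the subgradients of the sum in the Minkowski sum of the families. Related criteria for a zero duality gap appear in~\cite{BS1,BS2,BBKY,TB}. All these conditions concern the particular functions being added. In the classical case there is nothing to verify when the functions are polyhedral. It is therefore natural to ask: \emph{for which families $L$ does the condition of~\cite{DSU} hold for all finite maxima of abstract affine functions?} We have not found this question in the literature.

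Our main result, Theorem~\ref{thm:main}, answers it for closed connected families on a compact connected set that are semialgebraic, or more generally definable in an o-minimal structure. This covers min-type functions, norm cones and quadratic functions. We do not assume that $L$ is additive, smooth or contained in a finite-dimensional space. The sum rule turns out to force both $L$ and its domain to be convex sets in dual finite-dimensional spaces, and we determine which pairs of convex sets occur. Such rigidity is not automatic. For each $k$ we construct a semialgebraic family of infinite-dimensional span for which the rule holds with $k$ summands. Without definability, such a family can satisfy the rule for all $k$.

When $L$ is a finite-dimensional vector space we can treat arbitrary domains, and discrete examples appear. They are the sets whose empty simplices do not overlap. For finite planar sets this means that the visibility graph has no crossings, and those sets are classified in~\cite{DESW}. It is familiar from discrete convex analysis that Fenchel duality can fail for convex-extensible functions~\cite{Murota}. We show that it always fails on a closed connected set that is not convex.

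Section~\ref{sec:prelim} fixes the notation and derives a first consequence of the sum rule. Section~\ref{sec:linear} deals with vector spaces of functions. Section~\ref{sec:general} contains the classification and the examples, and Section~\ref{sec:conclusions} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}

Let $L$ be a nonempty family of real-valued functions on a set $X$. Following~\cite{Rubinov,DSU}, we write
\begin{align*}
H_L&=\{l-c: l\in L,\ c\in\R\},\qquad \supp(f,H_L)=\{h\in H_L: h\le f\},\\
\partial_Lf(x)&=\{l\in L: f(y)\ge f(x)+l(y)-l(x)\ \ \forall y\in X\}.
\end{align*}
A function is \emph{$H_L$-convex} if it is a supremum of members of $H_L$, and \emph{$L$-polyhedral} if it is the maximum of finitely many of them. We denote by $kL$ the Minkowski sum of $k$ copies of $L$, and by $\conv$ the ordinary convex hull.

\begin{definition}[Sum rule]
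The family $L$ has property $(S_k)$ if, for all $L$-polyhedral functions $f_1,\dots,f_k$,
\[
\supp(f_1+\dots+f_k,H_{kL})=\supp(f_1,H_L)+\dots+\supp(f_k,H_L).
\]
\end{definition}

The inclusion $\supset$ always holds. For $k=2$ the equality is the hypothesis of~\cite[Theorem 2]{DSU} with $L_1=L_2=L$. The property is unchanged if one fixed function is added to all members of $L$, or if each member is shifted by its own constant.

\subsection{Compact domains}\label{sec:compact}

Let $X$ be a compact metric space and fix $x_0\in X$. Let $C_0(X)$ be the Banach space of continuous functions vanishing at $x_0$, with the norm $\|u\|=\max u-\min u$. Replacing $l$ by $l-l(x_0)$, we may regard any family of continuous functions as a subset of $C_0(X)$.

\begin{proposition}\label{prop:equiv}
A family $L\subset C_0(X)$ has $(S_k)$ if and only if
\[
\partial_{kL}(f_1+\dots+f_k)(x)=\partial_Lf_1(x)+\dots+\partial_Lf_k(x)
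\]
for all $L$-polyhedral $f_1,\dots,f_k$ and all $x\in X$.
\end{proposition}

\begin{proof}
Put $f=\sum f_i$. The inclusion $\supset$ is clear. Assume $(S_k)$ and let $s\in\partial_{kL}f(x)$. Then $s-s(x)+f(x)=\sum(l_i-c_i)$ with $l_i\in L$ and $l_i-c_i\le f_i$. These inequalities are equalities at $x$, so $l_i\in\partial_Lf_i(x)$. Evaluating at $x_0$ shows that $s=\sum l_i$.

Conversely, let $s\in kL$ and $s-c\le f$, and let $x$ minimise $f-s$. Then $s=\sum l_i$ with $l_i\in\partial_Lf_i(x)$. The minorants $l_i-l_i(x)+f_i(x)$ of the $f_i$ add up to $s-c$ plus a nonnegative constant, which we subtract from one of them.
\end{proof}

Fix a probability measure $\mu$ on $X$ with full support, and put
\[
\delta(u)=\max u-\int u\,d\mu .
\]
The function $\delta$ is sublinear and positive on $C_0(X)\setminus\{0\}$, and $\delta(u)+\delta(-u)=\|u\|$. On each finite-dimensional subspace it is therefore comparable to the norm.

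\begin{lemma}\label{lem:split}
Let $L\subset C_0(X)$ have $(S_k)$. Let $m_1,\dots,m_k\in L$, $s\in kL$ and $d=s-\sum m_i$. Then $d=\sum d_i$, where $m_i+d_i\in L$, $\|d_i\|\le\|d\|$, and every maximiser of $d$ maximises each $d_i$. In particular, $\sum\delta(d_i)=\delta(d)$.
\end{lemma}

\begin{proof}
Since $s-\max d\le\sum m_i$, we can write $s-\max d=\sum(l_i-c_i)$ with $l_i\in L$ and $l_i-c_i\le m_i$. Evaluation at $x_0$ gives $\sum c_i=\max d$, so the functions $d_i=l_i-m_i$ add up to $d$. The functions $c_i-d_i$ are nonnegative and add up to $\max d-d$. Hence each is at most $\|d\|$ and vanishes at the maximisers of $d$.
\end{proof}

\subsection{Definable sets}

The word \emph{definable} refers to a fixed o-minimal expansion of the real field. The reader may replace it by \emph{semialgebraic}. We use the following facts from~\cite[Chapters 3--7]{vdD}.
\begin{enumerate}[label=(D\arabic*)]
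\item A definable set is a finite union of cells, each definably homeomorphic to a point or an open box. If nonempty, it has a nonempty relatively open subset that is a $C^1$ submanifold. A definable equivalence relation has a definable set of representatives.
\item A definable function on an open box in $\R^p$ is $C^1$ outside a relatively closed definable set of dimension less than $p$.
\item For every definable family of subsets of a definable set $X$ there is $\nu$ such that any $q\ge2$ members of the family cut $X$ into at most $q^\nu$ atoms.
\end{enumerate}
The exceptional set in (D2) has finite intersection with a dense set of the lines parallel to a given axis. This has the following consequence.
\begin{enumerate}[label=(D\arabic*),start=4]
\item If a partial derivative of a continuous definable function on a box vanishes on a dense set, then the function does not depend on that variable.
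\end{enumerate}

\section{The sum rule for vector spaces of functions}\label{sec:linear}

In this section $X$ is any set, $\Phi:X\to\R^n$ is any map, and
\[
V=\{\langle p,\Phi(\cdot)\rangle:p\in\R^n\},\qquad E=\overline{\Phi(X)}.
\]
By continuity, $V$ has $(S_k)$ if and only if the family of linear functions on $E$ has $(S_k)$. We therefore work on $E$.

\begin{definition}[Empty simplex]
A simplex $\sigma\subset\R^n$, of any dimension, is \emph{empty} if $\sigma\cap E$ is exactly its set of vertices.
\end{definition}

\begin{lemma}\label{lem:empty}
Let $z=\sum_{s\in S}\alpha_ss$ be a convex combination of a finite set $S\subset E$, and let $f:\R^n\to\R$ be convex. There is an empty simplex $\sigma\subset\conv S$ with $z\in\ri\sigma$ such that the barycentric coordinates $\lambda_v$ of $z$ in $\sigma$ satisfy $\sum\lambda_vf(v)\le\sum\alpha_sf(s)$.
\end{lemma}

\begin{proof}
Among the points $(z,a,c)$ of the compact set
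\[
\conv\{(w,f(w),|w|^2):w\in E\cap\conv S\},
\]
minimise first $a$ and then $c$. Represent the resulting point using as few points $v\in E\cap\conv S$ as possible, with weights $\lambda_v>0$.

Suppose that $(\gamma_v)$ is a nontrivial affine dependence among these points. The weights $\lambda_v\pm\varepsilon\gamma_v$ are admissible, so minimality gives $\sum\gamma_vf(v)=0$ and then $\sum\gamma_v|v|^2=0$. We could therefore eliminate a point. Hence the points $v$ are the vertices of a simplex $\sigma$.

If $w=\sum\beta_vv\in\sigma\cap E$ were not a vertex, we could give weight $\varepsilon$ to $w$ and $\lambda_v-\varepsilon\beta_v$ to each $v$. This would decrease $c$ without increasing $a$. So $\sigma$ is empty.
\end{proof}

\begin{theorem}\label{thm:linear}
The following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $V$ has $(S_2)$;
\item $V$ has $(S_k)$ for every $k$;
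\item distinct empty simplices have disjoint relative interiors.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i).

Assume (i), and suppose that $z\in\ri\sigma\cap\ri\tau$ for distinct empty simplices $\sigma,\tau$. We may assume that some vertex $v$ of $\sigma$ is not a vertex of $\tau$. Take an affine function $\lambda$ equal to $1$ at $v$ and to $0$ at the other vertices of $\sigma$. Put $h=\lambda-\lambda(z)/2$, so that $h(z)>0$.

The $\ell^\infty$-distances $\rho_\sigma,\rho_\tau$ to the two simplices are polyhedral functions. On $E$ their sum vanishes only at common vertices, where $h<0$, and it grows linearly at infinity. Hence $h\le M\rho_\sigma+M\rho_\tau$ on $E$ for large $M$. By (i), $h=h_1+h_2$ on $E$, with affine functions satisfying $h_1\le M\rho_\sigma$ and $h_2\le M\rho_\tau$ on $E$. Then $h_1\le0$ at the vertices of $\sigma$ and $h_2\le0$ at those of $\tau$. This gives $h(z)\le0$, a contradiction. Thus (iii) holds.

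Assume (iii). By Lemma~\ref{lem:empty}, each $z\in\conv E$ lies in the relative interior of exactly one empty simplex $\sigma(z)$. Put $Tf(z)=\sum\lambda_vf(v)$, using the barycentric coordinates of $z$ in $\sigma(z)$. The operator $T$ is linear and monotone, it fixes affine functions, and $Tf=f$ on $E$. For convex $f$, Lemma~\ref{lem:empty} shows that $Tf(z)$ is the infimum of $\sum\alpha_sf(s)$ over all convex representations of $z$ by points of $E$. So $Tf$ is finite and convex on $\conv E$.

If $h$ is affine and $h\le\sum f_i$ on $E$, then $h\le\sum Tf_i$ on $\conv E$. For proper convex functions whose domains have a common relative interior point, the conjugate of the sum is the exact infimal convolution of the conjugates~\cite[Theorem 16.4]{Rock}. Hence $h=\sum h_i$ with affine $h_i\le Tf_i$, which proves (ii).
\end{proof}

\begin{example}
Condition (iii) holds for closed convex sets, for all closed subsets of a line, and for the vertex set of a simplex. It holds for a closed convex set together with one further point $p$, since the empty simplices of positive dimension are then segments on distinct rays from $p$. It fails for the vertex set of a square.
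\end{example}

The nonconvex sets in this example are disconnected, and the next theorem shows that they have to be. The idea of moving one vertex of a simplex along a connected set comes from the Fenchel--Bunt refinement of Carath\'eodory's theorem; see~\cite{HR}.

\begin{theorem}\label{thm:components}
If a closed set $E\subset\R^n$ satisfies condition (iii) of Theorem~\ref{thm:linear}, then its connected components are convex.
\end{theorem}

\begin{proof}
If $z\in\conv E\setminus E$, then $\sigma(z)$ has positive dimension. Lemma~\ref{lem:empty} therefore gives the following property.
\begin{itemize}
\item[$(*)$] For each $z\in\conv E\setminus E$ there is a vector $e\ne0$ parallel to the affine hull of every finite set $S\subset E$ with $z\in\conv S$.
\end{itemize}
In particular, a point lying on two nonparallel segments with endpoints in $E$ belongs to $E$.

Write $x\sim y$ if $[x,y]\subset E$. If two sides of a triangle lie in $E$, then so does the triangle, by the previous observation and closedness. Thus $\sim$ is a closed equivalence relation with convex classes. We must show that each component is a single class. We use induction on $n$, the case $n\le1$ being clear. Note that (iii) passes to intersections of $E$ with closed convex sets. In Steps 1--3 we assume that $E$ is compact, and that a component $\Gamma$ contains two inequivalent points.

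\emph{Step 1: $\Gamma$ is not covered by countably many hyperplanes.}
The quotient $\Gamma/{\sim}$ is compact, metrisable and connected, and is not a point. For a hyperplane $H$, the induction hypothesis shows that the components of $\Gamma\cap H$ are its classes. The image of $\Gamma\cap H$ in $\Gamma/{\sim}$ is thus the space of components of a compact metric space, so it is closed and zero-dimensional. A separable metric space that is a countable union of closed zero-dimensional sets is zero-dimensional~\cite[Theorem 1.3.1]{Eng}. This proves the claim.

Let $\Gamma_0$ consist of the points of $\Gamma$ having no neighbourhood in $\Gamma$ that is covered by finitely many hyperplanes. Since $\Gamma\setminus\Gamma_0$ is covered by countably many hyperplanes, $\Gamma_0$ contains affinely independent points $s_0,\dots,s_n$.

\emph{Step 2: $E$ contains a ball.}
Suppose that an interior point of $\conv\{s_0,\dots,s_n\}$, which we take as the origin, is not in $E$. Let $e$ be given by $(*)$, and let $\pi:\R^n\to\R^{n-1}$ be linear with kernel $\R e$. Move the $s_i$ slightly within $\Gamma$, one after another, so that $0$ remains interior and any $n-1$ of the vectors $\pi s_i$ are linearly independent. This is possible because at each stage only finitely many hyperplanes must be avoided.

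The line $\R e$ now meets the boundary of the simplex in two points $z_-,z_+$ on opposite sides of $0$, each in the relative interior of a facet. After renumbering, $z_-=\sum_{i=1}^n\lambda_is_i$ with $\lambda_i>0$ and $\sum\lambda_i=1$. The points $\pi s_1,\dots,\pi s_n$ form an affine basis of $\R^{n-1}$. For $w\in\Gamma$, let $\beta_i(w)$ be the barycentric coordinates of $\pi w$ in this basis, and put
\[
\theta(w)=\Big(\max_i\frac{\beta_i(w)}{\lambda_i}\Big)^{-1}\in(0,1],\qquad
\zeta(w)=\theta(w)w+\sum_{i=1}^n\big(\lambda_i-\theta(w)\beta_i(w)\big)s_i .
\]
The map $\zeta:\Gamma\to\R e$ is continuous. Each $\zeta(w)$ is a convex combination in which some $s_j$ with $\beta_j(w)>0$ has weight zero. The remaining $n$ points have affinely independent projections, so their affine hull is not parallel to $e$. By $(*)$, $\zeta(w)\ne0$. However, $\zeta(s_1)=z_-$. Also $\zeta(s_0)=z_+$, because $\zeta(s_0)$ lies on the boundary of the simplex and gives positive weight to $s_0$. This contradicts the connectedness of $\Gamma$. Hence $E$ contains an open ball $B$.

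\emph{Step 3: the compact case.}
Let $p\in\Gamma$, and choose $p_j\in\Gamma\setminus\{p\}$ converging to $p$. Consider a point $z$ of the open set
\[
O=\{(1-t)p+tw:w\in B,\ 0<t<1\}
\]
that lies on none of the lines through $p$ and $p_j$. For large $j$, it lies on a segment from $p$ to $B$ and on a segment from $p_j$ to $B$. These segments are not parallel, so $z\in E$. Such points are dense in $O$, hence $\overline O\subset E$. Thus every point of $\Gamma$ is equivalent to the points of $B$, a contradiction.

\emph{Step 4: the general case.}
Let $E_R=\{w\in E:|w|\le R\}$, and let $x,y\in E_R$ be inequivalent. In a compact metric space, two closed sets that meet no common component can be separated by a clopen set. By the compact case, there is a clopen subset $A_R$ of $E_R$ containing $x$ and not $y$. The components of $E_{R+1}$ are convex, so none meets both $A_R$ and $E_R\setminus A_R$. Hence $A_R=A_{R+1}\cap E_R$ for a clopen subset $A_{R+1}$ of $E_{R+1}$. Continuing and taking the union, we obtain a clopen subset of $E$ that separates $x$ from $y$.
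\end{proof}

Combining the two theorems gives the following.

\begin{corollary}\label{cor:connected}
If $X$ is a connected topological space and $\Phi$ is continuous, then $V$ has $(S_2)$ if and only if $\overline{\Phi(X)}$ is convex.
\end{corollary}

\section{The sum rule for nonadditive families}\label{sec:general}

In this section $X$ is a compact connected metric space, and $L$ is a closed connected subset of $C_0(X)$. We use the notation of Section~\ref{sec:compact}.

\begin{definition}[Flat point]
A point $m\in L$ is \emph{flat} if there are a finite-dimensional subspace $V\subset C_0(X)$ and $\rho>0$ such that $L\cap B(m,\rho)=(m+V)\cap B(m,\rho)$.
\end{definition}

We first show that, under the sum rule, one flat point makes the whole family classical. We then show how to find such a point.

\begin{proposition}\label{prop:flat}
Suppose that $L$ has $(S_k)$ for every $k$ and has a flat point $m$, with subspace $V$. Then $L-m$ is a convex subset of $V$, and $V$ has $(S_2)$.
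\end{proposition}

\begin{proof}
Let $a_0\in L\cap(m+V)$ and $a\in L$ with $\|a-a_0\|<\rho$. For large $k$ the function $m'=m+(m-a_0)/(k-1)$ belongs to $L$, so
\[
km+(a-a_0)=a+(k-1)m'\in kL.
\]
Lemma~\ref{lem:split}, with all $m_i=m$, gives $a-a_0=\sum d_i$ with $m+d_i\in L\cap B(m,\rho)$. Hence $a-a_0\in V$. So $L\cap(m+V)$ is open and closed in $L$, and $K=L-m$ is contained in $V$.

Give $V$ a Euclidean norm $|\cdot|$. As $K$ is closed and $0\in\inte K$, convexity will follow once we show that $\inte\conv K\subset K$. If this fails, then $K$ has a boundary point in $\inte\conv K$. A sufficiently close point $z\notin K$ has a nearest point $q\in K$ that lies in $\inte\conv K$. With $\xi=z-q\ne0$ we have
\begin{equation}\label{eq:prox}
2\langle\xi,p-q\rangle\le|p-q|^2\qquad\forall p\in K.
\end{equation}
Write $q=\sum\lambda_ja_j$ with $a_j\in K$, $\lambda_j\ge0$ and $\sum\lambda_j<1$. Fix $t>0$ and put $n_j=\lfloor k\lambda_j\rfloor$. As $k\to\infty$, the vector $w=kq+t\xi-\sum n_ja_j$ stays bounded, while $k'=k-\sum n_j\to\infty$. Thus $w/k'\in K$, and so $kq+t\xi\in kK$, for large $k$.

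By Lemma~\ref{lem:split}, $t\xi=\sum d_i$ with $q+d_i\in K$ and $\sum\delta(d_i)=\delta(t\xi)$. Therefore $\sum|d_i|\le\kappa t|\xi|$, where $\kappa$ is independent of $t$ and $k$. Summing~\eqref{eq:prox} over the points $q+d_i$ gives $2t|\xi|^2\le\kappa^2t^2|\xi|^2$, which is false for small $t$. Hence $K$ is convex.

Finally, let $g_1,g_2$ be $V$-polyhedral and let $h\in H_V$ satisfy $h\le g_1+g_2$. For small $\varepsilon>0$ the functions $m+\varepsilon g_i$ are $L$-polyhedral and $2m+\varepsilon h\in H_{2L}$. So $2m+\varepsilon h=h_1+h_2$ with $h_i\in H_L$ and $h_i\le m+\varepsilon g_i$. The functions $(h_i-m)/\varepsilon\in H_V$ give the required decomposition of $h$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Suppose that $L$ has $(S_2)$, and that near a point $m\in L$ it is a finite-dimensional $C^1$ submanifold of $C_0(X)$. Then $m$ is flat.
\end{lemma}

\begin{proof}
Let $P$ be a bounded projection onto the tangent space $V$ at $m$. Near $m$, the set $L$ consists of the points $l(v)=m+v+\gamma(v)$, where $v\in V$ is small and $\gamma$ is a $C^1$ map into $\ker P$ with $\gamma(0)=0$ and $D\gamma(0)=0$. On a small ball, $\gamma$ has a Lipschitz constant $\eta$ with $2\eta\|P\|<1$.

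For $v,v'$ sufficiently small, apply Lemma~\ref{lem:split} to $s=l(v)+l(v')$ and $m_1=m_2=l(\frac{v+v'}2)$. Then
\[
d=\gamma(v)+\gamma(v')-2\gamma\big(\tfrac{v+v'}2\big)\in\ker P.
\]
Since $\|d_i\|\le\|d\|$, the points $m_i+d_i$ lie on the graph over that ball. Hence
\[
\|d\|\le\|(I-P)d_1\|+\|(I-P)d_2\|\le\eta(\|Pd_1\|+\|Pd_2\|)\le2\eta\|P\|\,\|d\|,
\]
and $d=0$. So $\gamma$ is affine near $0$, and therefore vanishes there.
\end{proof}

\begin{corollary}\label{cor:smooth}
Let $L$ be a finite-dimensional $C^1$ submanifold of $C_0(X)$ without boundary. Then $L$ has $(S_2)$ if and only if $L=\{u+\langle p,\Phi\rangle:p\in\R^n\}$ for some $u$ and some continuous map $\Phi:X\to\R^n$ with convex image.
\end{corollary}

\begin{proof}
Under $(S_2)$ every point $m\in L$ is flat. The affine space $m+V$ is locally constant along $L$, hence constant, and $L$ is open and closed in it. So $L=m+V$. Both implications now follow from Corollary~\ref{cor:connected}.
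\end{proof}

Lemma~\ref{lem:smooth} does not apply directly to nonsmooth families. For instance, $y\mapsto-|\cdot-y|$ is nowhere differentiable in the uniform norm. To treat these families we make the following assumption.

\begin{assumption}\label{ass:tame}
The set $X$ is definable, and $L=\{b(\cdot,y):y\in Y\}$ for a definable set $Y$ and a continuous definable function $b:X\times Y\to\R$.
\end{assumption}

The next proposition is the main step. If no open part of $L$ has finite-dimensional span, the sum rule produces differences of members of $L$ that behave like the basis of $\ell^1_k$. A random choice of signs rules this out. That last argument is standard for Vapnik--Chervonenkis classes; compare~\cite{Pisier}.

\begin{proposition}\label{prop:tame}
If Assumption~\ref{ass:tame} holds and $L$ has $(S_k)$ for every $k$, then $L$ has a flat point.
\end{proposition}

\begin{proof}
\emph{Step 1: a chart.}
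By (D1) we may assume that the continuous map $y\mapsto l_y=b(\cdot,y)$ is injective. The set $Y$ is a countable union of sets definably homeomorphic to compact boxes. By Baire's theorem, the image of one of them has interior in $L$. After a definable change of parameter, $y\mapsto l_y$ therefore maps an open box $U\subset\R^p$ homeomorphically onto an open subset of $L$. If $p=0$ we have an isolated point, which is flat. So let $p\ge1$.

Identify continuous functions with their restrictions to a countable dense set $X_0\subset X$. By (D2) and Baire's theorem, there is a dense set $G\subset U$ such that, for each $x\in X_0$, the function $y\mapsto l_y(x)$ is $C^1$ near every point of $G$. For $y\in G$, let $J_y:\R^p\to\R^{X_0}$ be the pointwise derivative of $y\mapsto l_y$, and let $T_y$ be its image. Choose a finite-dimensional subspace $W\subset\R^{X_0}$ and an open box $U'\subset U$ that minimise the integer
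\[
\alpha=\max_{y\in G\cap U'}\dim\,(T_y+W)/W,
\]
and replace $U$ by $U'$. By a \emph{test functional} we mean a finite linear combination of evaluations at points of $X_0$ that vanishes on $W$. As $W$ is closed in the product topology, test functionals separate the points of $\R^{X_0}/W$.

Suppose that $\alpha=0$. By (D4), every test functional is constant on $\{l_y:y\in U\}$. This open subset of $L$ thus lies in a finite-dimensional affine space. Finitely many evaluations give coordinates on that space, and in these coordinates the set is definable. By (D1) and Lemma~\ref{lem:smooth}, it contains a flat point. It remains to exclude $\alpha\ge1$.

\emph{Step 2: leaves.}
Assume $\alpha\ge1$ and fix $k$. By minimality of $\alpha$, we can choose $y_1,\dots,y_k\in G\cap U$ successively so that $W+T_{y_1}+\dots+T_{y_i}$ has dimension $\dim W+i\alpha$ for each $i$. Choose $k\alpha$ test functionals that map $T_{y_1}+\dots+T_{y_k}$ onto $\R^{k\alpha}$, and let $F(y)\in\R^{k\alpha}$ be their values at $l_y$.

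The map $F$ is $C^1$ near $y_i$. It has rank $\alpha$ at $y_i$ and rank at most $\alpha$ on $G\cap U$, so it has constant rank $\alpha$ near $y_i$. Use $\alpha$ suitable components of $F$ and $p-\alpha$ suitable components of $y$ as new definable coordinates $(\sigma,\tau)$, centred at $y_i$. On a small compact box in these coordinates, $F=F_i(\sigma)$ depends only on $\sigma$. The map $(\sigma_1,\dots,\sigma_k)\mapsto\sum F_i(\sigma_i)$ has invertible derivative at $0$, and we shrink the boxes so that it is injective.

Let $N_i\subset L$ be the image of the $i$th box. It is a neighbourhood of $a_i=l_{y_i}$ in $L$. Call its subsets $\{\sigma=\text{const}\}$ \emph{leaves}. They have two properties.
\begin{enumerate}[label=(\alph*)]
\item If $l_i,l_i'\in N_i$ and $\sum l_i=\sum l_i'$, then $l_i$ and $l_i'$ lie on the same leaf for every $i$.
\item Two points of the same leaf differ by an element of $W$.
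\end{enumerate}
Property (a) is the injectivity just obtained. For (b), let $y\in G$ lie in the box. The space $J_y^{-1}(W)$ has dimension at least $p-\alpha$ and is contained in $\ker DF(y)$, so the two are equal. For every test functional $\lambda$, the $\tau$-derivatives of $\lambda(l_y)$ therefore vanish on a dense set, and (D4) gives (b).

\emph{Step 3: a lower bound for signed sums.}
The distance from $a_i$ to a leaf of $N_i$ depends continuously on $\sigma$ and vanishes only for $\sigma=0$. So for small $r>0$, each $N_i$ has a leaf at distance exactly $r$ from $a_i$. We also take $r$ so small that $N_i$ contains every point of $L$ within distance $(k+1)r$ of $a_i$. Let $b_i$ be a point of that leaf nearest to $a_i$, and put $u_i=b_i-a_i$.

Let $\varepsilon\in\{-1,1\}^k$. Apply Lemma~\ref{lem:split} with $m_i=a_i$ if $\varepsilon_i=1$, with $m_i=b_i$ otherwise, and with $s=\sum(a_i+b_i-m_i)$. Then $d=\sum\varepsilon_iu_i$ has norm at most $kr$, so $m_i+d_i\in N_i$. By (a), this point lies on the leaf of $a_i+b_i-m_i$. Do the same for $-\varepsilon$. Together, the two decompositions give for each $i$ a point $b_i'$ on the leaf of $b_i$ and a point $a_i'$ on the leaf of $a_i$ such that
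\[
\sum_ic_i=\delta(d)+\delta(-d)=\|d\|,\qquad\text{where } c_i=\delta(b_i'-a_i)+\delta(a_i'-b_i).
\]
Choose $\kappa$ such that $\delta(-w)\le\kappa\delta(w)$ on the finite-dimensional space $W\cap C_0(X)$. This constant does not depend on $k$. By (b), the function $w_i=(b_i'-a_i)+(a_i'-b_i)$ belongs to $W$, and $\delta(w_i)\le c_i$. Since $a_i-b_i'=(a_i'-b_i)-w_i$, we obtain
\[
r\le\|b_i'-a_i\|=\delta(b_i'-a_i)+\delta(a_i-b_i')\le c_i+\delta(-w_i)\le(1+\kappa)c_i.
\]
Consequently,
\begin{equation}\label{eq:lower}
\Big\|\sum_i\varepsilon_iu_i\Big\|\ge\frac{kr}{1+\kappa}\qquad\forall\varepsilon\in\{-1,1\}^k.
\end{equation}

\emph{Step 4: random signs.}
We have $|u_i|\le r$ on $X$. The sets $\{u_i>jr/k\}$, for $1\le i\le k$ and integers $|j|\le k$, belong to the fixed definable family of sets $\{x:b(x,y)-b(x,y')>t\}$. By (D3) they cut $X$ into at most $(3k^2)^\nu$ atoms. On each atom, each $u_i$ varies by at most $r/k$.

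Choose one point in each atom. For independent uniform signs, Hoeffding's inequality gives, at each such point $x$,
\[
\Pr\Big(\Big|\sum\varepsilon_iu_i(x)\Big|>rk^{2/3}\Big)\le2\exp(-k^{1/3}/2).
\]
For large $k$ some $\varepsilon$ avoids all these events, and then $\|\sum\varepsilon_iu_i\|\le2r(k^{2/3}+1)$. This contradicts~\eqref{eq:lower} when $k$ is large.
\end{proof}

It remains to decide which convex families have the sum rule. Let $\Omega\subset\R^n$ be a convex body, that is, a compact convex set with nonempty interior. An \emph{extreme normal vector} of $\Omega$ is a nonzero vector that spans an extreme ray of one of its normal cones. These cones are closed and pointed, so each is generated by its extreme rays. For a closed convex set $K\subset\R^n$, define the \emph{exit time} in the direction $e$ by
\[
t_e(p)=\sup\{t\ge0:p+te\in K\},\qquad p\in K.
\]
This function is either identically $+\infty$, or finite and concave.

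\begin{theorem}[Classification]\label{thm:main}
Let $X$ be compact and connected, let $L\subset C_0(X)$ be closed and connected, and let Assumption~\ref{ass:tame} hold. The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $L$ has $(S_k)$ for every $k$.
\item There are $n\ge0$, $u\in C_0(X)$, a continuous map $\Phi$ of $X$ onto a convex body $\Omega\subset\R^n$, and a closed convex set $K\subset\R^n$ with nonempty interior, such that
\[
L=\{u+\langle p,\Phi(\cdot)\rangle:p\in K\},
\]
and for every extreme normal vector $e$ of $\Omega$ the exit time $t_e$ is affine on $K$ or identically $+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). By Propositions~\ref{prop:tame} and~\ref{prop:flat}, $L=m+K$, where $K$ is a closed convex neighbourhood of $0$ in a finite-dimensional space $V$ that has $(S_2)$. Put $u=m$, and let the components of $\Phi$ be a basis of $V$. The set $\Omega=\Phi(X)$ is convex by Corollary~\ref{cor:connected}. It contains $0$ and spans $\R^n$, so it is a convex body.

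Let $e$ span an extreme ray of the normal cone $N$ of $\Omega$ at $z$, and suppose that $t_e$ is finite. For $p_1,p_2\in K$ put $t=2t_e(\frac{p_1+p_2}2)$, so that $p_1+p_2+te\in2K$. Since $z$ maximises $\langle te,\cdot\rangle$ on $\Omega$, Lemma~\ref{lem:split} gives $te=d_1+d_2$ with $d_i\in N$ and $p_i+d_i\in K$. By extremality, the $d_i$ are nonnegative multiples of $e$. Hence $t\le t_e(p_1)+t_e(p_2)$. The concave function $t_e$ thus agrees with each of its chords at the midpoint, and so it is affine.

Now assume (ii). We may take $u=0$, $X=\Omega$ and $\Phi$ the identity. We claim that for every normal cone $N$ of $\Omega$,
\begin{equation}\label{eq:claim}
\begin{gathered}
\text{if } p_i\in K,\ d\in N \text{ and } \textstyle\sum_{i=1}^k p_i+d\in kK,\\
\text{then } d=\textstyle\sum d_i \text{ with } d_i\in N \text{ and } p_i+d_i\in K.
\end{gathered}
\end{equation}
First let $d=e$ span an extreme ray of $N$. The case $t_e\equiv+\infty$ is trivial. Otherwise $\sum t_e(p_i)=k\,t_e(\frac1k\sum p_i)\ge1$, and we take $d_i=t_ie$ with $0\le t_i\le t_e(p_i)$ and $\sum t_i=1$.

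Next suppose that $\sum p_i$ and $\sum p_i+d$ are interior to $kK$. Write $d=e_1+\dots+e_q$ with each $e_j$ on an extreme ray of $N$. Starting from $\sum p_i$, add $e_1/M,\dots,e_q/M$ in turn, and repeat this $M$ times. For large $M$ all partial sums stay in $kK$, so the first case applies at each step.

In general, take $p_0\in\inte K$, and replace $p_i$ by $(1-\theta)p_i+\theta p_0$ and $d$ by $(1-\theta)d$. The resulting vectors $d_i$ stay bounded as $\theta\downarrow0$, because $N$ is pointed. Passing to the limit along a subsequence proves~\eqref{eq:claim}.

Let $f_1,\dots,f_k$ be finite maxima of affine functions with slopes in $K$. Let $h$ be affine with slope $s\in kK$, and suppose that $h\le\sum f_i$ on $\Omega$. After raising $h$ we may assume that equality holds at some $z\in\Omega$. The classical sum rule~\cite[Theorem 23.8]{Rock}, applied to the finite convex functions $f_i$ on $\R^n$ and the indicator of $\Omega$, gives $s=\sum p_i+d$ with $p_i\in\partial f_i(z)\subset K$ and $d$ normal to $\Omega$ at $z$. With $d_i$ as in~\eqref{eq:claim}, the functions $f_i(z)+\langle p_i+d_i,\cdot-z\rangle$ belong to $\supp(f_i,H_L)$ and add up to $h$.
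\end{proof}

\begin{remark}
Under (ii), the sum rule extends to all real-valued $H_L$-convex functions $f_i$. Indeed, let $h\in\supp(\sum f_i,H_{kL})$ and $\varepsilon>0$. By compactness, $h-\varepsilon$ lies below a sum of $L$-polyhedral minorants of the $f_i$. So $h-\varepsilon=\sum h_i^\varepsilon$ with $h_i^\varepsilon\in\supp(f_i,H_L)$. These functions are pointwise bounded as $\varepsilon\downarrow0$. Since $H_L$ is closed in a finite-dimensional space, we can pass to the limit along a subsequence.
\end{remark}

Directions with affine exit time resemble the Demazure roots of a lattice polytope. The next result is analogous to the characterisation of products of projective spaces by their roots~\cite{Nill}.

\begin{corollary}\label{cor:bounded}
If the statements of Theorem~\ref{thm:main} hold and $L$ is bounded, then $L$ is affinely isomorphic to a product of simplices.
\end{corollary}

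\begin{proof}
We may assume $n\ge1$. Every vector is normal to $\Omega$ at some point, so a finite set $\mathcal E$ of extreme normal vectors generates $\R^n$ as a cone. After rescaling, $\sum_{e\in\mathcal E}e=0$. For $e\in\mathcal E$, the set $\{p\in K:t_e(p)=0\}$ is the image of $K$ under the affine projection $p\mapsto p+t_e(p)e$, so it is a facet. If $\xi$ is an outer normal of $K$ at $p$ and $\langle\xi,e\rangle>0$, then $t_e(p)=0$. Hence these facets cover the boundary, and $K$ is a polytope.

Let $\xi_1,\dots,\xi_q$ be its outer facet normals, scaled so that $\sum\xi_j=0$, and let $i(e)$ be the index of the facet $\{t_e=0\}$. The same observation gives $\langle\xi_j,e\rangle\le0$ for $j\ne i(e)$. The matrix $M_{ij}=\sum_{e:\,i(e)=i}\langle\xi_j,e\rangle$ has nonpositive entries off the diagonal, and zero row and column sums. Therefore
\[
2v^{\mathsf T}Mv=\sum_{i\ne j}|M_{ij}|(v_i-v_j)^2 .
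\]
Join $i$ and $j$ when $M_{ij}\ne0$, and call the components of this graph blocks. If $\sum v_j\xi_j=0$, then $Mv=0$, so $v$ is constant on each block.

For a block $B$, put $\eta_B=\sum_{j\in B}\xi_j$. If $i(e)\notin B$ and $j\in B$, then $M_{i(e)j}=0$ is a sum of nonpositive terms, so $\langle\xi_j,e\rangle=0$. Thus $\langle\eta_B,e\rangle=0$ whenever $i(e)\notin B$. Since $\sum_B\eta_B=0$, this also holds when $i(e)\in B$. So $\eta_B=0$.

The linear relations among the $\xi_j$ are therefore generated by the relations $\eta_B=0$. The spans of the blocks form a direct sum, and in each span the normals are those of a simplex. Hence $K$ is affinely a product of simplices.
\end{proof}

\begin{example}
Let $\Omega=[0,1]^n$ and $K=\{p\ge0:\sum p_j\le1\}$. The extreme normal directions are the coordinate directions $\pm e_i$, with exit times $1-\sum p_j$ and $p_i$. So the sum rule holds. For $n\ge2$ and $K$ a Euclidean ball, it fails on every convex body, by Corollary~\ref{cor:bounded}.

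On $X=[1,2]^n$ with $n\ge2$, consider the min-type functions $\min_ip_ix_i$ with $p\ge0$, the cones $-a|x-y|$ with $a\ge0$ and $y\in X$, and the quadratics $\langle p,x\rangle-a|x|^2$ with $a\ge0$ and $p\in\R^n$. After normalisation at $x_0$, these families are closed, connected and semialgebraic. The first two have infinite-dimensional span. For the third, the image of $x\mapsto(x,|x|^2)$ is not convex. Each of them therefore fails $(S_k)$ for some $k$.
\end{example}

The next two examples show that Theorem~\ref{thm:main} needs both arbitrarily many summands and Assumption~\ref{ass:tame}.

\begin{example}\label{ex:k}
Fix $k$. For $x=(z,c)\in X=[0,1]^k\times[0,1]^k$ and $y\in[0,1]$, put
\[
l_y(x)=\varphi_x(y)=\max_{1\le j\le k}\big(c_j-|y-z_j|\big).
\]
The family $L=\{l_y-l_y(x_0):y\in[0,1]\}$ is semialgebraic, compact and connected. Its span is infinite-dimensional, as one sees by taking $c=0$ and all $z_j$ equal. We show that it has $(S_k)$.

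Let $f_i=\max_{a\in A_i}(l_a-g_i(a))$ with $A_i\subset[0,1]$ finite, and put
\[
\gamma_i(y)=\min_{a\in A_i}\big(g_i(a)+|y-a|\big).
\]
Each $\varphi_x$ is $1$-Lipschitz, so $l_y-\gamma_i(y)\le f_i$. Suppose that $h=\sum_{j=1}^kl_{y_j}-c_0\le\sum f_i$. By duality for the assignment problem (Egerv\'ary's theorem~\cite[Chapter 17]{Sch}), there are a permutation $\pi$ and real numbers $c_j,v_i$ such that
\[
c_j-v_i\le\gamma_i(y_j)\quad\forall i,j\in\{1,\dots,k\},\qquad \sum_{j=1}^k c_j-\sum_{i=1}^k v_i=\sum_{i=1}^k\gamma_i(y_{\pi(i)}).
\]
Let $\varphi(y)=\max_j(c_j-|y-y_j|)$. Adding one constant to $c_1,\dots,c_k$ and $v_1,\dots,v_k$, we may assume that all $\varphi(y_j)$ lie in $[0,1]$. Since $\varphi(y)=\max_j(\varphi(y_j)-|y-y_j|)$, we have $\varphi=\varphi_x$ for some $x\in X$. At this point,
\[
l_{y_j}(x)\ge c_j,\qquad f_i(x)=\max_j\big(c_j-\gamma_i(y_j)\big)\le v_i .
\]
Hence $c_0\ge\sum_i\gamma_i(y_{\pi(i)})$. The minorants $l_{y_{\pi(i)}}-\gamma_i(y_{\pi(i)})$ of the $f_i$ thus add up to $h$ plus a nonnegative constant, which proves $(S_k)$.
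\end{example}

\begin{example}
Let $X$ be the compact convex set of $1$-Lipschitz functions $\varphi:[0,1]\to[-1,1]$, and put $l_y(\varphi)=\varphi(y)$ for $y\in[0,1]$. The argument of Example~\ref{ex:k} now gives $(S_k)$ for every $k$, although the span is infinite-dimensional. By the Hahn--Mazurkiewicz theorem, $X$ is a continuous image of $[0,1]$, and composition with a surjection preserves $(S_k)$. So without definability, Theorem~\ref{thm:main} fails even for a continuous function $b$ on $[0,1]^2$.
\end{example}

\section{Conclusions and future research directions}\label{sec:conclusions}

Among closed connected definable families on compact connected sets, an unconditional sum rule singles out classical convexity. For every other family in this class, conditions on the summands such as those of~\cite{JRW,DSU} cannot be dropped, even for finite maxima of abstract affine functions. For finite-dimensional vector spaces, and for smooth families without boundary, two summands already force this conclusion.

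Compactness of $X$ plays no role in Section~\ref{sec:linear}, but it is used in Lemma~\ref{lem:split} and hence throughout Section~\ref{sec:general}.

\begin{problem}
Which connected semialgebraic families on a noncompact connected set have $(S_k)$ for every $k$?
\end{problem}

On disconnected domains there are nonclassical examples. Theorem~\ref{thm:linear} characterises the finite-dimensional vector spaces among them, but does not list them.

\begin{problem}
Describe explicitly the closed subsets of $\R^n$ whose empty simplices have pairwise disjoint relative interiors.
\end{problem}

\begin{thebibliography}{99}
\bibitem{BS1} E. M. Bednarczuk and M. Syga. On duality for nonconvex minimization problems within the framework of abstract convexity. arXiv:2110.00611, 2021.
\bibitem{BS2} E. M. Bednarczuk and M. Syga. Characterisation of zero duality gap for optimization problems in spaces without linear structure. arXiv:2401.04806, 2024.
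\bibitem{BBKY} H. T. Bui, R. S. Burachik, A. Y. Kruger and D. T. Yost. Zero duality gap conditions via abstract convexity. \emph{Optimization} 71 (2022). arXiv:1910.08156.
\bibitem{DSU} R. D\'iaz Mill\'an, N. Sukhorukova and J. Ugon. Variational properties of the abstract subdifferential operator. arXiv:2206.02565, 2022.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{DESW} V. Dujmovi\'c, D. Eppstein, M. Suderman and D. R. Wood. Drawings of planar graphs with few slopes and segments. \emph{Comput. Geom.} 38 (2007).
\bibitem{Eng} R. Engelking. \emph{Dimension Theory}. North-Holland, 1978.
\bibitem{HR} O. Hanner and H. R{\aa}dstr\"om. A generalization of a theorem of Fenchel. \emph{Proc. Amer. Math. Soc.} 2 (1951).
\bibitem{JRW} V. Jeyakumar, A. M. Rubinov and Z. Y. Wu. Generalized Fenchel's conjugation formulas and duality for abstract convex functions. \emph{J. Optim. Theory Appl.} 132 (2007).
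\bibitem{Murota} K. Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{Nill} B. Nill. Complete toric varieties with reductive automorphism group. \emph{Math. Z.} 252 (2006).
\bibitem{PR} D. Pallaschke and S. Rolewicz. \emph{Foundations of Mathematical Optimization}. Kluwer, 1997.
\bibitem{Pisier} G. Pisier. Remarques sur les classes de Vapnik--\v{C}ervonenkis. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 20 (1984).
\bibitem{Rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{Rubinov} A. M. Rubinov. \emph{Abstract Convexity and Global Optimization}. Kluwer, 2000.
\bibitem{Sch} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{Singer} I. Singer. \emph{Abstract Convex Analysis}. Wiley, 1997.
\bibitem{TB} T. H. Tran and E. M. Bednarczuk. Duality for composite optimization problem within the framework of abstract convexity. arXiv:2209.02177, 2022.
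\end{thebibliography}
\end{document}
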